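# How Many Factors Does Frequency Alignment Need? Sharp Rates for Depth-Separable Forecasts of Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-separable network compresses each high-frequency series into $r$ factors before any two series meet. We ask how much this loses when the response comes from nonlinear dynamics running at the high frequency. For every smooth system, the best uniform error has exact order $r^{-k}$, where $k$ is the order of the first nonvanishing Lie bracket between two different series. Linear (MIDAS-type) and additive aligners obey the same law, with exponents that also count interactions within a series. Up to logarithms, the best stable forecast has risk $r^{-2k-1}$ under the least favourable bounded predictors, and the depth-separable risk is $r^{-2k+1}$ under Brownian predictors. This determines when deep alignment improves the polynomial order of MIDAS. For an analytic scalar model driven by two or more series, it never improves on additive alignment.

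## 1 Introduction

Quarterly aggregates respond to events that occur daily. A forecasting model must therefore summarize many high-frequency observations by a few low-frequency variables. MIDAS regression uses weighted sums (Ghysels, Sinko and Valkanov, 2007). This choice has a structural justification, since temporal aggregation of a linear high-frequency system leads to such sums (Foroni, Marcellino and Schumacher, 2015).

Wang, Zhu and Li (2026) replace the weighted sums by deep networks. Their depth-separable neural network (DSNN) aligns each series on its own and passes the factors to a prediction network. Their theory assumes that the true regression function has the same separable form, and the number of factors is chosen by validation. This leaves a prior question. **If the high-frequency dynamics are nonlinear, how many factors does the aggregated model need, and when does a nonlinear aligner need fewer than a linear one?**

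Two lines of work come closest.

1. **Constructive summaries.** Iterated integrals of the inputs over short blocks give approximations of any order (Kloeden and Platen, 1992; Grüne and Kloeden, 2001). Ferrucci, Perrée and Lyons (2026) optimize the storage of such summaries for linear controlled equations. These summaries contain cross integrals of different series, which a separable aligner cannot form.
2. **Order barriers.** Clark and Cameron (1980) showed that $r$ Brownian increments can leave a mean squared error of order $1/r$. Dickinson (2007) extended this to linear functionals for the Lévy area. Beauchard, Busnot Laurent and Marbach (2024) showed that quadratic Lie brackets limit the order of splitting methods. Abelson (1980) bounded the number of smooth messages needed to compute a function exactly.

These barriers concern linear information, a prescribed family of schemes, or exact computation. To our knowledge, no earlier result gives the optimal error of arbitrary nonlinear series-by-series summaries of a general system.

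This paper makes three contributions. First, we find the exact order of the approximation error for linear, additive and depth-separable alignment. The bounds match for each individual smooth system and are uniform in the frequency ratio. Second, we find the prediction risk up to logarithms, for bounded and for Brownian predictors. In particular, the Clark–Cameron barrier survives nonlinear processing of each component. Third, we classify the rates for a scalar response and obtain an error floor for the DSNN that holds at every network size and sample size.

Section 2 gives the model, Section 3 the results, Section 4 examples, and Section 5 a discussion. Proofs are in the Appendix. We write $[m]=\{1,\dots,m\}$, $I=[-1,1]$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. Vector fields act as derivations, with $[X,Y]=XY-YX$. Constants $c,C>0$ depend only on the system and the set of initial states.

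## 2 Methodology

### 2.1 Data and Model Settings

There are $d$ predictors, each observed $N$ times per low-frequency period. One period of data is $h=(h_1,\dots,h_d)\in(I^N)^d$, viewed as a step function on $[0,1)$. Within the period the response $u\in\mathbb R^n$ follows
$$\dot u(s)=f(u(s),h(s)).$$
Let $\Phi(u,h)$ be the solution at time one started from $u$. The low-frequency model is
$$y[t]=\Phi(y[t-1],h[t-1])+\varepsilon[t],\tag{2.1}$$
where $h[t-1]$ is recorded between the two readings of $y$, and $\varepsilon[t]$ is independent centred noise. This is a case of model (2.1) of Wang, Zhu and Li, with $N=SQ$ the product of their two frequency ratios.

**Definition 1 (Aligners).** A map $g:I^N\to\mathbb R^r$ has

- type L if it is linear;
- type A if $g(z)=\sum_{s}\phi_s(z_s)$ with continuous $\phi_s$;
- type D if it is continuous.

An *$r$-factor forecast* of a given type is
$$\widehat\Phi(u,h)=G\big(u,g^1(h_1),\dots,g^d(h_d)\big),$$
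where the $g^i$ have that type and $G$ is measurable. It is *$M$-stable* under a given law if every factor has variance at most one and $G$ is $M$-Lipschitz in the factors for the maximum norm.

Type L covers every MIDAS weighting followed by any predictor. Type A allows a pointwise transformation before weighting. Type D covers the DSNN, whose two alignment stages give $r=r_1r_2$ factors per series.

### 2.2 Interaction Orders

Put $f_0=f(\cdot,0)$, $X_i^x=f(\cdot,x\mathbf e_i)-f_0$ for $x\in I$, and $\operatorname{ad}X=[f_0,X]$. Call $f$ *additive* if $f(\cdot,x)=f_0+\sum_iX_i^{x_i}$. For $p\ge1$ define
$$B^p_{ij}(x,x')=\big[\operatorname{ad}^{p-1}X_i^x,\;X_j^{x'}\big].$$
Brackets of this form are familiar from singular optimal control (Goh, 1966).

**Definition 2 (Interaction orders).** If $f$ is not additive, set $k_{\rm L}=k_{\rm A}=k_{\rm D}=0$. Otherwise:

- $k_{\rm D}$ is the least $p$ such that $B^p_{ij}\not\equiv0$ for some $i\ne j$;
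- $k_{\rm A}$ is the least such $p$ when $i=j$ is also allowed;
- $k_{\rm L}=k_{\rm A}$ if $f$ is affine in $x$, and $k_{\rm L}=0$ if not.

An order is $\infty$ if there is no such $p$. Thus $k_{\rm L}\le k_{\rm A}\le k_{\rm D}$.

A *witness* for a finite positive order is a state $u^*$ at which a defining bracket is nonzero. A witness for order zero is a state at which some $\partial_{x_i}\partial_{x_j}f$ is nonzero, with $i\neq j$ unless the type is L.

## 3 Theoretical Properties

**Assumption 1 (Smoothness).** The function $f$ is $C^\infty$ on $\mathbb R^n\times I^d$, and $|f(u,x)|\le C(1+|u|)$. Initial states range over a closed ball $\mathcal U$ containing a witness for each finite order.

Every large ball contains witnesses. If $f$ is analytic, every ball of positive radius does.

Fix $\star\in\{\rm L,A,D\}$. Let $\mathcal E_\star(r,N)$ be the infimum of $\sup_{u,h}|\Phi-\widehat\Phi|$ over $r$-factor forecasts of type $\star$.

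**Theorem 1 (Approximation error).** *Under Assumption 1, if $k=k_\star<\infty$, then*
$$c\,r^{-k}\le\mathcal E_\star(r,N)\le C\,r^{-k}\qquad\text{for }1\le r\le cN.$$

A restriction on $r$ is necessary, since stacking is exact at $r=N$. The theorem shows that deep alignment improves the polynomial order of MIDAS exactly when $k_{\rm D}>k_{\rm L}$. Depth removes the obstructions within a series and leaves those between series unchanged.

In model (2.1), the excess risk of a forecast is $\mathbb E|\Phi-\widehat\Phi|^2$. Define
$$\mathcal R_\star(r,N,M)=\sup_\mu\inf_{\widehat\Phi}\mathbb E_\mu|\Phi-\widehat\Phi|^2.$$
Here $\mu$ ranges over laws on $\mathcal U\times(I^N)^d$, and $\widehat\Phi$ over $r$-factor forecasts of type $\star$ that are $M$-stable under $\mu$. Stability prevents one factor from storing arbitrarily many digits.

**Theorem 2 (Prediction error).** *Under Assumption 1, if $k=k_\star<\infty$, $M\ge C$ and $r\log(2Mr)\le cN$, then*
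$$c\,\{r\log(2Mr)\}^{-2k-1}\le\mathcal R_\star(r,N,M)\le C\,r^{-2k-1}.$$

The least favourable law in Theorem 2 depends on $r$. The same order $k_{\rm D}$ also governs one fixed law, the usual model for financial returns. Let $\Phi(u,w)$ be the solution at time one of
$$du=f_0(u)\,ds+\sum_{i=1}^dX_i(u)\circ dw_i,$$
where $w$ is a standard Brownian motion. Let $\mathcal R_{\rm B}(r,M)$ be the infimum of $\sup_{u\in\mathbb R^n}\mathbb E|\Phi-\widehat\Phi|^2$ over $M$-stable $r$-factor forecasts. Each $g^i$ may now be any measurable function of the whole path $w_i$.

**Theorem 3 (Brownian predictors).** *Let $f_0,X_1,\dots,X_d$ be bounded with bounded derivatives of all orders. Let $k$ be the order $k_{\rm D}$ of $f_0+\sum_ix_iX_i$. If $k<\infty$, then*
$$c\,\{r\log(2Mr)\}^{-2k+1}\le\mathcal R_{\rm B}(r,M)\le C\,r^{-2k+1}.$$
*The lower bound holds for all $r,M\ge1$, and the upper bound for $M\ge Cr^C$.*

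For $k=1$, stable nonlinear processing of the separate components gains at most a logarithm over the Clark–Cameron rate.

**Remark 1.** All the upper bounds hold without restriction on $r/N$ and are attained by one aligner shared across series. When the order is infinite, they hold for every finite $k$. The lower bounds allow unshared aligners tuned to $f$.

We now specialize to the DSNN. As in Assumption 1(iii) of Wang, Zhu and Li, let $M_1,M_2,M_3\ge1$ bound the products of spectral norms in its three networks.

**Corollary 1 (The DSNN).** *Let Assumption 1 hold, with $k=k_{\rm D}<\infty$, witness $u^*$ and $N=SQ$.*

1. *If $r_1r_2\le cN$, every DSNN has uniform error at least $c(r_1r_2)^{-k}$. So does every function in their separable class $\mathcal F_*$, and hence $\Phi\notin\mathcal F_*$.*
2. *Suppose $\bar r=r_1r_2\log(2NM_1M_2M_3)\le cN$. There is a law for i.i.d. periods $h[t]$, independent of $y[0]$ and the noise, under which every DSNN has excess risk at least*
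$$c\,\mathbb P\big(|y[t-1]-u^*|\le c\big)\,\bar r^{-2k-1}.$$
3. *For fixed $Q$, a DSNN with $r_2=Q$ and unrestricted size and norms attains uniform error $C_Q\,r_1^{-k}$.*

Part 2 applies to every fitted network, so further data cannot remove this error. For a scalar response the possible rates are few.

**Proposition 1 (Scalar response).** *If $n=1$, each order lies in $\{0,1,2,\infty\}$. If moreover $f$ is analytic and depends on at least two series, then $k_{\rm D}=k_{\rm A}$. If such an $f$ is affine in $x$, all three orders coincide.*

## 4 Examples

The following orders are computed directly from Definition 2.

| $f(u,x)$ | Mechanism | $k_{\rm L}$ | $k_{\rm A}$ | $k_{\rm D}$ |
|---|---|---|---|---|
| $-u+x_1+x_2$ | linear | ∞ | ∞ | ∞ |
| $-u+x_1+x_2^2$ | volatility effect | 0 | ∞ | ∞ |
| $-\tanh u+x_1$ | nonlinear reversion, one series | 2 | 2 | ∞ |
| $-\tanh u+x_1+x_2$ | nonlinear reversion, two series | 2 | 2 | 2 |
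| $-u+x_1+ux_2$ | varying persistence | 1 | 1 | 1 |
| $-u+x_1x_2$ | same-day interaction | 0 | 0 | 0 |

In the third row, deep alignment beats every power of $r$, while the best MIDAS error has order $r^{-2}$. Adding one more series removes this advantage. The loss is caused by separability alone. The maps $\Phi(\cdot,h)$ are bounded in every $C^q$ norm, so a joint aligner that records their values on a grid beats every power of $r$ for every $f$.

With a vector response, every positive order occurs. All three orders equal $k$ for the system $\dot u_1=x_1$, $\dot u_l=u_{l-1}$ for $2\le l\le k$, and $\dot u_{k+1}=u_kx_2$.

## 5 Conclusion and Discussion

One integer, computed from the high-frequency dynamics, determines the polynomial rate of each type of aligner. When $k_{\rm D}$ is finite, exact depth-separability fails until the number of factors is proportional to the frequency ratio. The factor dimension then controls a bias that network depth and width cannot reduce.

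Three questions remain. First, Theorems 2 and 3 leave a logarithmic gap. Second, we treat $d$ as fixed and do not study the estimation error of the optimal forecasts. Third, the rates for aligners that see pairs or small groups of series are unknown.

# Appendix

Section A.1 proves the main results from the four lemmas in Section A.2.

We use the Chen–Fliess expansion; see Beauchard, Le Borgne and Marbach (2023). Write
$$\mathcal T(Z)=\sum_{p\ge0}\int_{0<s_1<\dots<s_p<1}Z(s_1)\cdots Z(s_p)\,ds .$$
On a block of length $\delta$, rescale the input to $z:[0,1]\to I^d$, and let $\Psi$ be the solution map over the block. Its series is the formal power series $U=\mathcal T(\delta f(\cdot,z(s)))$. Let $U^{\le q}$ keep the powers up to $\delta^q$. Iterating the fundamental theorem of calculus gives, for smooth $\varphi$,
$$\varphi\circ\Psi=U^{\le q}\varphi+O(\delta^{q+1}).\tag{A.1}$$
This holds uniformly in $z$, locally uniformly in $u$, and after differentiation in $u$. The constant depends only on finitely many $u$-derivatives of $f$ and $\varphi$ on a compact set containing the paths. Concatenating inputs multiplies their series, with the earliest on the left.

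For additive $f$, put
$$Y_i(s)=\rho\,e^{\delta s\operatorname{ad}}X_i^{z_i(s)},\qquad Y=\sum_iY_i .$$
With $\rho=\delta$, variation of constants gives $U=\mathcal T(Y)e^{\delta f_0}$. The Brownian case will use $\rho=\sqrt\delta$.

## A.1 Proofs of Main Results

### A.1.1 Upper bounds in Theorems 1 and 2

The construction combines randomized one-step methods (Stengle, 1990) with a multilevel decomposition (Heinrich, 1998). Fix a finite $k\le k_\star$. Bounded values of $r$ are covered by the zero forecast.

**Step 1: polynomial dependence on the predictors.** Let $k\ge1$, and suppose $X_i^x=\sum_{a\le\bar a}T_a(x)V_{ia}$, where $T_a$ are the Chebyshev polynomials. Take $\bar U$ and $\kappa$ from Lemma A.1, using part (b) for type D and part (c) otherwise.

Divide the period into $m$ blocks of length $\delta=1/m$. Independently on each block, draw $(\sigma,\sigma')$ uniformly from $\{0<s<s'<1\}$, and set
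$$\widehat\Psi=\big(\bar U^{\le k+1}+\tfrac12\delta^{k+1}\kappa(\sigma,\sigma')\big)\,\mathrm{id}.$$
By (A.1) and Lemma A.1,
$$\widehat\Psi-\Psi=O(\delta^{k+1}),\qquad\mathbb E\widehat\Psi-\Psi=O(\delta^{k+2}).\tag{A.2}$$
The map $\widehat\Psi$ depends on series $i$ only through $z_i(\sigma)$, $z_i(\sigma')$ and
$$\int_{s_1<\dots<s_p}\prod_{l=1}^ps_l^{\nu_l}T_{a_l}(z_i(s_l))\,ds,\qquad p\le k+1,\quad\nu_l\le k,\quad a_l\le\bar a .$$
These are $O(\bar a^{k+1})$ continuous factors per block. They lie in $[-1,1]$ and are the same functions for every series. For type A only $p=1$ occurs, so they are additive. For type L we also have $a_1=1$, so they are linear.

Compose the $m$ maps $\widehat\Psi$. By Lemma A.2, the error is $O(m^{-k})$ for every draw and $O(m^{-k-1/2})$ in root mean square. For $m$ at least some constant $m_0$, the first bound shows inductively that the iterates stay within distance one of the true path. All estimates are therefore used on a fixed compact set.

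Each step has the form $\mathrm{id}+\delta H$, with $H$ Lipschitz in the state and the factors. The composition is thus Lipschitz in the factors, uniformly in $m$. All these constants depend on the $V_{ia}$ only through $\sum_{i,a}(1+a^2)\|V_{ia}\|$, for a fixed local $C^q$ norm.

For $k=0$, use $\widehat\Psi(u)=u+\delta f(u,z(\sigma))$ with $\sigma$ uniform. Linear growth bounds the iterates, (A.2) holds, and the factors are linear. This settles $k=0$ and type L.

**Step 2: general smooth dependence.** Expand $X_i^x=\sum_{a\ge0}T_a(x)V_{ia}$. In every local $C^q$ norm, $V_{ia}$ decays faster than any power of $a$. Each $V_{ia}$ is an integral of $X_i^x$ over $x$, so by bilinearity it inherits the bracket hypotheses of Lemma A.1.

Let $f^{(a)}$ be the truncation at degree $a$, with solution map $\Phi^{(a)}$. Put $q_0=(k+3)(k+1)+2$ and consider
$$f^{(a-1)}+\lambda a^{q_0}\sum_iT_a(x_i)V_{ia},\qquad0\le\lambda\le a^{-q_0}.$$
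Regard $\lambda$ as a state coordinate with $\dot\lambda=0$. The derivatives of these systems are locally bounded, uniformly in $a$. For $a$ at least some constant $a_0$, their paths from $\mathcal U$ stay in one compact set.

Since (A.2) holds after differentiation, Step 1 also applies to the tangent maps $(u,v)\mapsto(\Psi(u),D\Psi(u)v)$ and their approximations. So the $\lambda$-derivative of the forecast satisfies the error and Lipschitz bounds of Step 1, uniformly in $a$.

Let $\widehat\Delta_a$ be the difference between the forecasts for $f^{(a)}$ and $f^{(a-1)}$, computed with the same $m_a$ blocks and the same draws. Integration over $\lambda$ shows that $\widehat\Delta_a$ approximates $\Phi^{(a)}-\Phi^{(a-1)}$ with the errors and Lipschitz constant of Step 1 multiplied by $a^{-q_0}$.

Take $\bar a=\lfloor m^{1/(k+3)}\rfloor$ and $m_a=m_0\lceil ma^{-k-3}\rceil$. Add $\sum_{a_0<a\le\bar a}\widehat\Delta_a$ to the forecast for $f^{(a_0)}$ on $m_{a_0}$ blocks. The number of factors per series is
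$$\sum_{a\le\bar a}O(m_aa^{k+1})=O(m).$$
For $\gamma\in\{k,k+\frac12\}$, the corresponding errors sum to at most
$$C\sum_aa^{-q_0}m_a^{-\gamma}\le Cm^{-\gamma}\sum_aa^{-2}.$$
Also $\Phi-\Phi^{(\bar a)}=O(m^{-k-1})$, and the Lipschitz constants are summable. Extend $G$ from the attained factor values by McShane's theorem, and choose $m=\lfloor r/C\rfloor$.

Any draw gives the bound of Theorem 1. For each $\mu$, Fubini's theorem provides a draw that gives the bound of Theorem 2. ∎

### A.1.2 Lower bound in Theorem 1

The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore, Howard and Micchelli (1989). Apply Lemma A.3 with $m=2r$, $\tau=1/(8C_0)$ and $u=u^*$. Fix a forecast, and let $\gamma$ be the map that the lemma associates with $g^i$.

Let $\phi$ range over the unit sphere $\mathbb S^r$ in the space of polynomials of degree at most $r$. The $(r+1)$-th smallest of $|\phi(1)|,\dots,|\phi(m)|$ is positive and continuous in $\phi$. It is therefore at least $1/\Lambda$ for some $\Lambda>0$.

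Let $\alpha_b(\phi)$ be $\frac12+\Lambda\phi(b)$ clipped to $[0,1]$. Then $\alpha(-\phi)=1-\alpha(\phi)$, and at least $r$ coordinates of $\alpha(\phi)$ lie in $\{0,1\}$. By the Borsuk–Ulam theorem, some $\alpha=\alpha(\phi)$ and $\alpha'=1-\alpha$ satisfy $\gamma(\alpha)=\gamma(\alpha')$. Hence the forecasts at $h^{\alpha,\beta}$ and $h^{\alpha',\beta}$ agree for every $\beta$.

Choose $\beta_b$ to be the sign of $\psi(\alpha_b)-\psi(\alpha'_b)$. Changing one sign at a time gives
$$\{F(\alpha,\beta)-F(\alpha,-\beta)\}-\{F(\alpha',\beta)-F(\alpha',-\beta)\}\ge\delta^{k+1}(r-2mC_0\tau)=\tfrac12r\delta^{k+1}.$$
The same combination of forecasts is zero. One of the four errors is therefore at least $r\delta^{k+1}/(8|v|)\ge cr^{-k}$. ∎

### A.1.3 Lower bound in Theorem 2

Apply Lemma A.3 with $\tau=c_0/C_0$, where $c_0$ comes from Lemma A.4. Fix any $u$ with $|u-u^*|\le\tau$. Let $\alpha$ and $\beta$ be independent and uniform on $\{0,1\}^m$ and $\{\pm1\}^m$. With $\theta=\delta^{k+1}/2$, Lemma A.3(ii) gives
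$$\big|\mathbb E[F\beta_b\mid\alpha]-\theta\alpha_b\big|\le c_0\theta.$$

For an $M$-stable forecast, the factors of series $i$ equal $\gamma(\alpha)+\gamma'(\beta)$. By independence, each coordinate of $\gamma(\alpha)$ has variance at most one.

Apply Lemma A.4 to $\widehat F=\langle v,\widehat\Phi\rangle$, with $\omega_1=\alpha$, $\omega_2=\beta$, trivial $\omega_3$ and $L=|v|M$. Since $\theta\asymp m^{-k-1}$, its condition on $m$ holds for $m=\lceil C'r\log(2Mr)\rceil$, with $C'$ large and any $M\ge1$. Thus
$$\mathbb E|\Phi(u,h)-\widehat\Phi(u,h)|^2\ge c\,m\theta^2\ge c\,m^{-2k-1}.\tag{A.3}$$
Taking $u=u^*$ completes the proof. ∎

### A.1.4 Proof of Theorem 3

On a block of length $\delta$, rescale $w$ to $[0,1]$ and take $\rho=\sqrt\delta$. Lemma A.1(b) is an identity between iterated integrals. It passes from piecewise linear paths to Stratonovich integrals by Wong–Zakai approximation. The stochastic Taylor formula (Kloeden and Platen, 1992, Chapter 5) then gives
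$$\varphi\circ\Psi=\bar U^{\le k}\varphi+\delta^k\sum_{i>j}J_{ij}B_{ij}\varphi+O_{L^2}(\delta^{k+1/2}),\tag{A.4}$$
where
$$B_{ij}=B_{ij}^k(1,1),\qquad J_{ij}=\int_{s<s'}\frac{(s-s')^{k-1}}{(k-1)!}\,dw_i(s)\,dw_j(s').$$

The remainder is a finite sum of iterated Itô integrals of derivatives of $\varphi$ along the path. So (A.4) is uniform in the starting point. It also holds for a random $\varphi$ independent of that path, provided each derivative of positive order has second moments bounded uniformly in its argument. Derivatives of the stochastic flow, and its inverse Jacobian, have such bounds for all moments (Kunita, 1990, Chapter 4).

**Upper bound.** The map $\widehat\Psi=\bar U^{\le k}\mathrm{id}$ is a polynomial in a fixed number of single-series iterated integrals. With $\delta=1/m$, clip each integral to $[-m,m]$ and round it to a multiple of $m^{-k-1}$. All moments of the integrals are finite, so this changes $\widehat\Psi$ by $O_{L^2}(\delta^{k+1})$.

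Since $\mathbb EJ_{ij}=0$, Lemma A.2 with $p=k$ gives mean squared error $O(m^{1-2k})$ from $O(m)$ factors. After division by $m$, the factors lie on a grid in $[-1,1]$ of mesh $m^{-k-2}$. The forecast differs from $u$ by at most $Cm^C$. After enlarging $C$, it is therefore $Cm^C$-Lipschitz on this grid, and McShane's theorem extends it.

**Lower bound.** Relabel the series so that $B=B_{ij}$ is nonzero at some $u^*$, with $i>j$. Divide $[0,\tau]$ into $m$ blocks of length $\delta=\tau/m$. Let $\omega_1$ be $w_i$ on $[0,\tau]$, let $\omega_2$ be the other components there, and let $\omega_3$ be all later increments.

Choose a unit vector $\chi\in L^2[0,1]$ such that $\int\chi\,dw_j$ is uncorrelated with the finitely many integrals of $w_j$ in $\bar U^{\le k}$. Put
$$\tilde\chi(s)=\int_s^1\frac{(s-s')^{k-1}}{(k-1)!}\chi(s')\,ds'.$$
This function is nonzero because $\tilde\chi^{(k)}=-\chi$. Using the rescaled noise on block $b$, define
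$$\beta_b=\int\chi\,dw_j,\qquad\alpha_b=\int\tilde\chi\,dw_i\big/\|\tilde\chi\|_2,\qquad\theta=\delta^k\|\tilde\chi\|_2 .$$

Let $D_\tau$ be the Jacobian at $u^*$ of the flow from time $\tau$ to time one. The moments of $D_\tau^{-1}$ are bounded uniformly in $\tau$. For each $\eta>0$, there is therefore a constant $C_\eta$, independent of $\tau$, such that $|D_\tau B(u^*)|\ge1/C_\eta$ with probability at least $1-\eta$. On this event set $v=D_\tau B(u^*)/|D_\tau B(u^*)|^2$, and elsewhere set $v=0$. Then $v$ depends only on $\omega_3$, and $|v|\le C_\eta$.

Write $F=\langle v,\Phi(u^*,w)\rangle=\varphi_b(\Psi_b(u_b))$. Here $u_b$ depends on the noise before block $b$, and $\varphi_b$ on the noise after it.

Multiply (A.4) by $\beta_b$ and integrate over the components other than $w_i$ on block $b$. Each coefficient of $\bar U$ is a product of single-series integrals, so the first term vanishes by the choice of $\chi$. Every $J_{i'j'}$ with $(i',j')\neq(i,j)$ contributes zero by sign symmetry. Finally, $J_{ij}$ contributes $\int\tilde\chi\,dw_i$. Bounding the remainder by the conditional Cauchy–Schwarz inequality gives
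$$\mathbb E[F\beta_b\mid\omega_1,\omega_3]=\theta\,\mathbb E\big[\alpha_b\,(B\varphi_b)(u_b)\mid\omega_1,\omega_3\big]+O_{L^2}(C_\eta\delta^{k+1/2}).$$

Over any subinterval of $[0,\tau]$, the flow and its Jacobian differ from the identity by $O(\sqrt\tau)$ in every $L^q$. Hence
$$(B\varphi_b)(u_b)=\langle v,D_\tau B(u^*)\rangle+O_{L^2}(C_\eta\sqrt\tau).$$
This variable is independent of $\alpha_b$, so
$$\big\|\mathbb E[F\beta_b\mid\omega_1,\omega_3]-\theta\alpha_b\big\|_2\le\theta\big(\sqrt\eta+CC_\eta\sqrt\tau\big).$$
Choose $\eta$, and then $\tau$, to make the right side at most $c_0\theta$. Apply Lemma A.4 with $\widehat F=\langle v,\widehat\Phi\rangle$, $\gamma=g^i(w_i)$, $L=C_\eta M$ and $m=\lceil C'r\log(2Mr)\rceil$. The risk is at least $cm\theta^2\ge cm^{1-2k}$. ∎

### A.1.5 Proof of Corollary 1

The two alignment stages compose to a continuous map from each series to $\mathbb R^r$, with $r=r_1r_2$. Part 1 follows from Theorem 1.

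This map is $M_1M_2$-Lipschitz, so each factor has standard deviation at most $M_1M_2\sqrt N$. After rescaling the factors, the forecast is $M$-stable with $M=M_1M_2M_3\sqrt{dNr}$. Part 2 follows from (A.3) by conditioning on $y[t-1]$ and the earlier data, which are independent of $h[t-1]$.

For part 3, take $m_0$ divisible by $Q$ in Section A.1.1. Every factor then depends on one medium-frequency period. Let the first stage evaluate all of these functions on its input, and let the second stage be the identity. The maps involved are continuous on compact sets, so ReLU networks approximate them uniformly. ∎

### A.1.6 Proof of Proposition 1

Suppose $X=X_i^x$ and $X'=X_j^{x'}$ satisfy $[X,X']=[\operatorname{ad}X,X']=0$. Near a point where $X'\neq0$, choose a coordinate with $X'=\partial$, and write $f_0=\phi\,\partial$. The two identities say that $X=a\,\partial$ for a constant $a$, and that $a\phi''=0$. Hence every $\operatorname{ad}^pX$ is a constant multiple of $\partial$ and commutes with $X'$.

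The brackets also vanish in the interior of the zero set of $X'$. By continuity they vanish everywhere. An order greater than two is therefore infinite.

If $k_{\rm D}\le1$, then $k_{\rm A}=k_{\rm D}$ by definition. If $k_{\rm D}\ge2$, fields belonging to different series have zero Wronskian. By analyticity, they are proportional when nonzero. Since two series are active, all the $X_i^x$ are constant multiples of one field $V$. Both orders then equal the least $p$ with $[\operatorname{ad}^{p-1}V,V]\not\equiv0$. The last claim follows from the definition of $k_{\rm L}$. ∎

## A.2 Auxiliary Lemmas

**Lemma A.1 (Separation on one block).** *Let $f=f_0+\sum_iX_i^{x_i}$, where $X_i^0$ need not vanish. Let $k\ge1$, $U=\mathcal T(Y)e^{\delta f_0}$ and*
$$\kappa_{ij}(s,s')=\frac{(s-s')^{k-1}}{(k-1)!}B^k_{ij}(z_i(s),z_j(s')).$$
*Write $\equiv$ for equality modulo multiples of $\rho^2\delta^k$ and $\rho^3\delta^{k-1}$.*

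*(a) If $B^p_{ij}$ vanishes for all $p<k$, then $[Y_i(s),Y_j(s')]\equiv\rho^2\delta^{k-1}\kappa_{ij}(s,s')$.*

*(b) If this hypothesis holds for all $i\ne j$, then*
$$U\equiv\bar U+\rho^2\delta^{k-1}\int_{s<s'}\kappa(s,s')\,ds\,ds',$$
*with $\bar U=\mathcal T(Y_1)\cdots\mathcal T(Y_d)e^{\delta f_0}$ and $\kappa=\sum_{i>j}\kappa_{ij}$.*

*(c) If it holds for all $i,j$, the same formula holds with $\bar U=\exp(\int_0^1Y)\,e^{\delta f_0}$ and $\kappa=\frac12\sum_{i,j}\kappa_{ij}$.*

*Proof.* Since $\operatorname{ad}$ is a derivation,
$$[Y_i(s),Y_j(s')]=\rho^2e^{\delta s'\operatorname{ad}}\big[e^{\delta(s-s')\operatorname{ad}}X_i^{z_i(s)},X_j^{z_j(s')}\big].$$
Expanding gives (a). Consequently, in a product of three or more $Y$'s, exchanging two adjacent factors covered by (a) changes nothing modulo $\equiv$.

The product $\mathcal T(Y_1)\cdots\mathcal T(Y_d)$ is obtained from $\mathcal T(Y)$ by sorting each integrand by series, keeping the time order within a series. Only terms with two factors change, and they leave $[Y_i(s),Y_j(s')]$ for $i>j$ and $s<s'$. This proves (b).

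Similarly, $\exp(\int Y)$ is obtained by averaging each integrand over all orderings. The terms with two factors leave $\frac12[Y(s),Y(s')]$. This proves (c). ∎

The next lemma is the argument behind Milstein's mean-square convergence theorem (Milstein and Tretyakov, 2004).

**Lemma A.2 (Error propagation).** *Let $\delta=1/m$. Let $(\Psi_b,\widehat\Psi_b)$, $b\in[m]$, be independent pairs of maps, where $\Psi_b$ is the block solution map of an ordinary or Itô equation with Lipschitz coefficients. Suppose $\zeta=\widehat\Psi_b(u)-\Psi_b(u)$ satisfies*
$$\mathbb E|\zeta|^2\le C\delta^{2p},\qquad|\mathbb E\zeta|\le C\delta^{p+1/2},$$
*uniformly in $u$ and $b$. Then the two compositions differ by $O(\delta^{p-1/2})$ in $L^2$. For an ordinary equation with $|\zeta|\le C\delta^p$, they always differ by $O(\delta^{p-1})$.*

*Proof.* Write $\Psi_b(u)-\Psi_b(u')=u-u'+\Delta$. Gronwall's inequality gives $|\mathbb E\Delta|\le C\delta|u-u'|$ and $\mathbb E|\Delta|^2\le C\delta|u-u'|^2$. The global error satisfies $e_b=e_{b-1}+\Delta+\zeta$. Conditioning on the past and expanding the square gives
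$$\mathbb E|e_b|^2\le(1+C\delta)\mathbb E|e_{b-1}|^2+C\delta^{2p}.$$
In the last case, $|e_b|\le(1+C\delta)|e_{b-1}|+C\delta^p$. Iterating proves both claims. ∎

The main difficulty in the lower bounds is that effects of a single series can be far larger than the interaction to be detected. We cancel them with Thue–Morse words, borrowing the recursion from Mal'cev's (1953) identities for nilpotent groups. One inserted pulse then isolates the bracket.

**Lemma A.3 (Test inputs).** *Let $k=k_\star<\infty$, with witness $u^*$. There are a series $i$, an integer $\ell$, a vector $v$, a constant $C_0\ge1$, and a bounded function $\psi$ with $\psi(0)=0$ and $\psi(1)=1$, such that the following holds.*

*For $0<\tau\le1$ and $m\le\tau N/\ell$, there are a number $\delta\in[\tau/(2\ell m),\tau/(\ell m)]$ and inputs $h^{\alpha,\beta}$, indexed by $\alpha\in[0,1]^m$ and $\beta\in\{\pm1\}^m$, with two properties.*

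*(i) The series other than $i$ depend only on $\beta$. Every aligner of type $\star$ satisfies $g(h_i^{\alpha,\beta})=\gamma(\alpha)+\gamma'(\beta)$, with $\gamma$ continuous.*

*(ii) Let $|u-u^*|\le\tau$ and $F(\alpha,\beta)=\langle v,\Phi(u,h^{\alpha,\beta})\rangle$. Changing $\beta_b$ from $-1$ to $+1$ changes $F$ by $\delta^{k+1}(\psi(\alpha_b)+R)$, where $|R|\le C_0\tau$.*

*Proof.* We first construct a block of $\ell$ cells, each of length $\delta$, depending on $a\in[0,1]$ and a sign. Its solution maps will satisfy
$$\Psi_{a,+}-\Psi_{a,-}=\delta^{k+1}Z_a+O(\delta^{k+2}),\qquad Z_0=0,\quad Z_1(u^*)\neq0.\tag{A.5}$$

*Case $k=0$.* Choose an interior point $x$ with $\partial_{x_i}\partial_{x_j}f(u^*,x)\ne0$, and a small $\eta>0$. Use two cells. Their inputs are $(x+a\eta\mathbf e_i+\eta\mathbf e_j,\ x)$ for the sign $+$, and $(x+a\eta\mathbf e_i,\ x+\eta\mathbf e_j)$ for the sign $-$. Then $Z_a$ is a second difference of $f$, and (A.5) holds.

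*Case $k\ge1$.* Choose $B^k_{ij}(x,x')(u^*)\ne0$, with $i\ne j$ for type D. Consider three cells with series
$$P_0=e^{\delta f_0},\qquad P_1=e^{\delta(f_0+X_i^{ax})},\qquad P_2=e^{\delta(f_0+X_j^{x'})}.$$
Define words by
$$W_0=P_2P_0,\quad\bar W_0=P_0P_0,\qquad W_{l+1}=W_l\bar W_l,\quad\bar W_{l+1}=\bar W_lW_l .$$
Since $W_{l+1}-\bar W_{l+1}=[W_l-\bar W_l,\bar W_l-1]$, induction gives $W_l-\bar W_l=O(\delta^{l+1})$.

Take $W=W_{k+1}$ for the sign $+$ and $\bar W=\bar W_{k+1}$ for the sign $-$, so that $\ell=2^{k+2}$. In both words, replace the second cell, which is $P_0$, by $P_1$. Put $R_1=P_1P_0^{-1}$ and $R_2=P_0^{-1}P_2$. The two series become
$$U_+=P_2R_1P_2^{-1}W,\qquad U_-=P_0R_1P_0^{-1}\bar W.$$
Therefore
$$U_+-U_-=P_0[R_2,R_1]P_2^{-1}W+O(\delta^{k+2}).$$

With constant inputs $ax$ and $x'$ and with $\rho=\delta$, we have $R_1=\mathcal T(Y_i(s))$ and $R_2=\mathcal T(Y_j(s-1))$. The computation in Lemma A.1(a) is valid for all real times. Commutators of longer products contain an additional factor $\delta$. Hence (A.5) holds with
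$$Z_a=-B^k_{ij}(ax,x')\int_0^1\!\!\int_0^1\frac{(1+s-s')^{k-1}}{(k-1)!}\,ds\,ds'.$$
The integral is positive, and $Z_0=0$ because $X_i^0=0$.

*Concatenation.* Set $\delta=\lfloor\tau N/(\ell m)\rfloor/N$, so that the cells fit the observation grid. Place $m$ blocks with parameters $(\alpha_b,\beta_b)$ at the start of the period, and use input zero afterwards.

If $i\neq j$, series $i$ depends only on $\alpha$, which gives (i). If $i=j$ and $k\ge1$, the aligner is additive, and $\alpha$ and $\beta$ affect disjoint cells. If $i=j$ and $k=0$, the aligner is linear, and $h_i$ is the sum of a function of $\alpha$ and a function of $\beta$. So (i) holds in every case.

All blocks lie in $[0,\tau]$, where the state is $u^*+O(\tau)$. At such states, the Jacobian of the evolution from the end of any block to time one is $D+O(\tau)$. Here $D$ is the invertible Jacobian at $u^*$ of the time-one flow of $f_0$. By (A.5), changing $\beta_b$ changes $\Phi$ by $\delta^{k+1}\{DZ_{\alpha_b}(u^*)+O(\tau)\}$. Choose $v$ with $\langle v,DZ_1(u^*)\rangle=1$, and set $\psi(a)=\langle v,DZ_a(u^*)\rangle$. This proves (ii). ∎

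The last lemma adapts the indexing argument from one-way communication complexity (Kremer, Nisan and Ron, 1999).

**Lemma A.4 (Information carried by stable factors).** *There are absolute constants $c_0\in(0,1)$ and $C_1$ with the following property. Let $\omega_1,\omega_2,\omega_3$ be independent, and suppose that:*

- *$\alpha_1,\dots,\alpha_m$ are functions of $\omega_1$, and are i.i.d. fair bits or i.i.d. standard normal variables;*
- *$\beta_1,\dots,\beta_m$ are orthonormal functions of $\omega_2$;*
- *$\gamma=\gamma(\omega_1,\omega_3)\in\mathbb R^r$ has coordinate variances at most one;*
- *$\widehat F=H(\gamma,\omega_2,\omega_3)$, where $H$ is $L$-Lipschitz in $\gamma$ for the maximum norm.*

*Let $F\in L^2$ and $\theta>0$ satisfy $\|\mathbb E[F\beta_b\mid\omega_1,\omega_3]-\theta\alpha_b\|_2\le c_0\theta$ for every $b$. If $m\ge C_1r\log(2+L/\theta)$, then $\|F-\widehat F\|_2\ge c_0\theta\sqrt m$.*

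*Proof.* We use two facts from Cover and Thomas (2006). First, an integer-valued variable of variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$. Second, by the rate–distortion bounds for binary and Gaussian sources, for small enough $c_0$,
$$\mathrm I(\alpha;\hat\alpha)\le c_0m\quad\Longrightarrow\quad\mathbb E|\alpha-\hat\alpha|^2\ge9c_0^2m,$$
where $\mathrm I$ denotes mutual information.

We may assume $\widehat F\in L^2$. Round $\gamma$ to a grid of mesh $c_0\theta/L$, obtaining $\tilde\gamma$, and put $\tilde F=H(\tilde\gamma,\omega_2,\omega_3)$. Then $|\tilde F-\widehat F|\le c_0\theta$. The entropy of $\tilde\gamma$ is at most $Cr\log(2+L/\theta)$, which is at most $c_0m$ if $C_1$ is large.

Define $\hat\alpha_b=\theta^{-1}\mathbb E[\tilde F\beta_b\mid\omega_1,\omega_3]$. This is a function of $(\tilde\gamma,\omega_3)$. Since $\omega_3$ is independent of $\alpha$,
$$\mathrm I(\alpha;\hat\alpha)\le\mathrm I(\alpha;\tilde\gamma\mid\omega_3)\le c_0m.$$
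Bessel's inequality in $\omega_2$ and the triangle inequality give
$$\|F-\tilde F\|_2\ge\theta\,(\mathbb E|\alpha-\hat\alpha|^2)^{1/2}-c_0\theta\sqrt m\ge2c_0\theta\sqrt m .$$
Subtracting the rounding error completes the proof. ∎

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27.

Beauchard, K., Busnot Laurent, A. and Marbach, F. (2024). Control theory and splitting methods. arXiv:2407.02127.

Beauchard, K., Le Borgne, J. and Marbach, F. (2023). On expansions for nonlinear systems: error estimates and convergence issues. *C. R. Math.* 361.

Clark, J. M. C. and Cameron, R. J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*. Springer.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.

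Dickinson, A. S. (2007). Optimal approximation of the second iterated integral of Brownian motion. *Stoch. Anal. Appl.* 25.

Ferrucci, E., Perrée, O. and Lyons, T. (2026). Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281.

Foroni, C., Marcellino, M. and Schumacher, C. (2015). Unrestricted mixed data sampling (MIDAS). *J. R. Stat. Soc. A* 178.

Ghysels, E., Sinko, A. and Valkanov, R. (2007). MIDAS regressions: further results and new directions. *Econometric Rev.* 26.

Goh, B. S. (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* 4.

Grüne, L. and Kloeden, P. E. (2001). Higher order numerical schemes for affinely controlled nonlinear systems. *Numer. Math.* 89.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14.

Kloeden, P. E. and Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.

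Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity* 8.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Mal'cev, A. I. (1953). Nilpotent semigroups. *Uchen. Zap. Ivanov. Gos. Ped. Inst.* 4.

Milstein, G. N. and Tretyakov, M. V. (2004). *Stochastic Numerics for Mathematical Physics*. Springer.

Stengle, G. (1990). Numerical methods for systems with measurable coefficients. *Appl. Math. Lett.* 3.

Wang, Y., Zhu, Q. and Li, G. (2026). Mixed-frequency time series forecasting via depth-separable neural networks. arXiv:2607.14771.
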